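# Undamped and self-amplifying resonances in a heterogeneous population of excitatory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitatory population with Lorentzian heterogeneity responds to a brief stimulus with a damped oscillation. We ask whether the damping survives when the heterogeneity is bounded. We consider infinitely many globally coupled, spontaneously firing Adler neurons, whose excitabilities have a smooth density that is positive on a single bounded interval. An explicit number $\kappa$ governs the response to weak perturbations. If $\kappa<1$, the response dies out. If $\kappa>1$, there is an undamped collective frequency $\Phi$. When $2\Phi$ exceeds all the individual frequencies, the population converges to one of a continuum of periodic states, which records the amplitude and phase of the stimulus. When $2\Phi$ lies inside the band of individual frequencies, arbitrarily weak resonant pulses grow to a fixed size, although no eigenvalue is unstable. This last case assumes that the density is analytic inside its support and that $3\Phi$ is not the edge of the band. For narrow distributions and initial states near a common Poisson kernel, we also prove that large oscillations persist: forever for bounded distributions, and for a time at least $e^{c/\Delta^2}$ for a Gaussian of width $\Delta$.

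## I. INTRODUCTION

Macroscopic models of neural activity can now be derived from the dynamics of the individual units. With the method of Ott and Antonsen [1], a population with Lorentzian excitabilities reduces to a planar system [2–4]. The feature that most clearly separates these systems from a one-dimensional rate model is a damped collective oscillation.

Uribarri and Mindlin [5] showed that, in an excitatory population of Adler neurons, this oscillation can be driven to resonance. They observed that its frequency is not that of the typical neuron, found no sustained autonomous rhythm, and attributed the damping to the spread of intrinsic frequencies. But a Lorentzian contains neurons of every frequency, including the collective one. This leaves open whether the oscillation fades because the neurons differ, or because of the tails that make the model solvable.

In this work we answer the question for spontaneously firing neurons, in the limit of infinitely many units. For smooth densities on one bounded interval, Theorem 1 gives an explicit threshold for weak perturbations. Below it, the oscillation fades. Above it, the oscillation persists or amplifies itself, according to the position of its second harmonic. Three borderline equalities are excluded, and amplification is proved for densities analytic inside their support. Theorem 2 treats large oscillations of narrow, smooth, rapidly decaying distributions, starting near a common Poisson kernel. Their lifetime is at least inversely proportional to the fraction of neurons in the tails.

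Non-Lorentzian populations have mostly been studied through rational approximations [6,7]. The comparison in [7] finds qualitatively similar dynamics for different unimodal laws, except with gap junctions. Oscillations have been found for bimodal laws [8] and for rotators with attractive coupling [9]. For identical units, our equations have the form of a Josephson array, whose reversibility and neutral oscillations are well known [10,11]. Decay by dephasing is a form of Landau damping [12], proved nonlinearly for the incoherent and partially locked states of the Kuramoto model [13,14]. Those states are stationary up to a rotation symmetry. Our model has no such symmetry, and its limiting states have a free amplitude as well as a free phase. We know of no earlier proof of such an attracting continuum, or of the nonlinear instability, in a heterogeneous population.

Several ideas come from elsewhere. The use of Volterra equations follows [12–14], and Theorem 1(a) is a result of that kind. A collective mode that escapes damping by leaving a band is known in optics as cavity protection [15]. Periodic solutions whose harmonics avoid a band are constructed for lattices in [16]. A forced Adler unit locks only at integer rotation numbers [17]. Finally, resonance between a harmonic and a continuum underlies the nonlinear Fermi golden rule [18]. There it causes decay, whereas here it has the opposite sign.

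Section II describes the autonomous model. Section III develops the estimates for a perturbed population. Section IV states and proves the two theorems.

## II. THE AUTONOMOUS MODEL

### A. Equations

We use the model of [5], with coupling $k>0$:
$$\dot\theta=w-\sin\theta+I(r),\qquad I(r)=k(1-\operatorname{Im}r),\qquad r=\iint e^{i\theta}f(w,\theta,t)\,d\theta\,dw. \tag{1}$$
The density $f$ is transported by this flow. Its marginal in $w$ is $g$, and $\langle\cdot\rangle$ denotes the average with respect to $g$.

If $W$ is the sum of $w$ and the total input, then $z=e^{i\theta}$ obeys
$$\dot z=V(W,z):=iWz+\tfrac12(1-z^2). \tag{2}$$
The flow of (2) consists of Möbius maps, and these preserve the family of Poisson kernels $P_z(\theta)$, labeled by their mean $z$ [1,11]. Hence $f=gP_{z_w}$ solves (1), with an additional common input $u(t)$, when
$$\dot z_w=V\big(w+I(b)+u,\,z_w\big),\qquad b=\langle z\rangle. \tag{3}$$
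Equation (2) is reversible: if $z(t)$ solves it for a real $W(t)$, then $-\bar z(-t)$ solves it for $W(-t)$.

Throughout, $p\ge6$ is a fixed but arbitrary integer. The constants $C,c>0$ may change from line to line. They never depend on time or on the small parameters $\varepsilon$ and $\Delta$.

### B. Stationary state and collective frequency

We call $g$ *admissible* if it is $C^\infty$ on $\mathbb R$ and positive exactly on an interval $(w_-,w_+)$, with $1<w_-<w_+<\infty$. For a constant input $I_*\ge0$, put
$$W=w+I_*,\qquad v=\sqrt{W^2-1},\qquad y=W-v .$$
Then $V(W,iy)=0$, and $v$ is the angular frequency of neuron $w$. We have $2W=y^{-1}+y$ and $2v=y^{-1}-y$.

The function $I_*\mapsto k\langle1-y\rangle$ is positive, bounded and concave, so it has exactly one fixed point. This defines the stationary state $z_w=iy$, with order parameter $r_*$. Its individual frequencies fill a band $[v_-,v_+]$.

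The largest value $y_-$ of $y$ is taken at $w_-$, and
$$k(1-y_-)\le I_*<W(w_-)-1=\frac{(1-y_-)^2}{2y_-}.$$
Thus $y<1/(1+2k)$ on the support, which gives
$$\frac yv<\frac1{2k(1+k)},\qquad kvy>\frac{2k^2(1+k)}{(1+2k)^2}. \tag{4}$$

Writing $z_w=i(y+d)$, equation (3) becomes
$$\dot d=i\big(vd+yU+Ud-\tfrac12d^2\big),\qquad U=u-k\operatorname{Re}\langle d\rangle. \tag{5}$$
The characteristic function of its linear part, and the threshold parameter, are
$$D(\lambda)=1-k\Big\langle\frac{vy}{v^2+\lambda^2}\Big\rangle,\qquad \kappa=k\Big\langle\frac{vy}{v^2-v_-^2}\Big\rangle .$$
We extend $D$ continuously from $\operatorname{Re}\lambda>0$ to $\operatorname{Re}\lambda\ge0$.

**Lemma 1.** *Let $g$ be admissible. If $\kappa<1$, then $D$ has no zeros in $\operatorname{Re}\lambda\ge0$. If $\kappa>1$, its only zeros there are simple ones at $\pm i\Phi$, with $v_-/\sqrt2<\Phi<v_-$.*

*Proof.* If $\lambda^2$ is not real, then $\operatorname{Im}D\ne0$. By the Plemelj formula, the same holds if $v_-^2<-\lambda^2<v_+^2$. If $-\lambda^2\ge v_+^2$, then $D>1$. For $\lambda^2\ge-v_-^2$, the function $D$ increases from $1-\kappa$ to $1$, with positive derivative in $\lambda^2$. At $\lambda^2=-v_-^2/2$, inequality (4) gives $D\ge1-2k\langle y/v\rangle>0$. ∎

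For $\kappa>1$ we set
$$\beta=\frac{kvy}{v^2-\Phi^2}>0,\qquad \mathcal N=\Big\langle\frac{\beta}{v^2-\Phi^2}\Big\rangle .$$
The equation $D(i\Phi)=0$ says that $\langle\beta\rangle=1$.

We will also use the following fact.

**(S)** *If a Schwartz function $G\ge0$ is positive exactly on a nonempty interval, then $\int G(x)(x-z)^{-1}dx$ has no zeros off the real axis, and its boundary values do not vanish.*

Indeed, the imaginary part is nonzero unless $z$ is real and outside the interval. In that case the integrand has one sign.

### C. Identical neurons

When all the neurons have $w=w_0>1$, equation (3) with $u=0$ is the planar system $\dot b=F_0(b):=V(w_0+I(b),b)$; compare [11]. Write $b=X+iY$, $a=1/(1+k)$ and $\nu_0=w_0+k-(1+k)Y>0$. Then
$$\dot Y=\nu_0X,\qquad \frac{d}{dt}\log(1-|b|^2)=-X,$$
so that
$$H(b)=\frac{\nu_0^{\,a}}{1-|b|^2}$$
is conserved. It tends to infinity at the unit circle. Its only critical point in the disc is the equilibrium, given by $X=0$ and $(1+2k)Y^2-2(w_0+k)Y+1=0$. Every other orbit in the disc is therefore a closed curve, symmetric about the imaginary axis.

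Regard such an orbit as a periodic solution of (2) with prescribed input. Since $\partial_zV=i\nu_0-X$ and $\oint X\,dt=0$, its multiplier is $e^{i\Theta}$, where $\Theta=\oint\nu_0\,dt$. The next lemma shows that the neurons are never in resonance with their own rhythm, whatever its amplitude.

**Lemma 2.** *For all $w_0>1$ and $k>0$, every nonconstant orbit in the open disc has $2\pi<\Theta<4\pi$.*

*Proof.* Put $Y_0=(w_0+k)/(1+k)>1$ and $x=Y_0-Y$. On the orbit, $x$ ranges over an interval $[x_1,x_2]\subset(0,\infty)$, and
$$X^2=q_0(x):=1-(Y_0-x)^2-c_0x^a,\qquad \Theta=2\int_{x_1}^{x_2}\frac{dx}{\sqrt{q_0(x)}},$$
with $c_0>0$. The power $x^a$ is a positive multiple of $\int_0^\infty\frac{x}{x+t}\,t^{a-1}dt$. Taking the second divided difference of $q_0$ at $x_1,x_2,x$ gives
$$q_0(x)=(x-x_1)(x_2-x)\,\Psi(x),\qquad \Psi(x)=1-\int_0^\infty\frac{t}{x+t}\,dn(t),$$
where $dn$ is a positive multiple of $t^{a-1}dt/[(t+x_1)(t+x_2)]$. Since $q_0(0)<0$, the total mass $|n|$ is less than $1$.

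Let $\bar x=\sqrt{x_1x_2}$. The inversion $t\mapsto\bar x^2/t$ preserves $dt/[(t+x_1)(t+x_2)]$, and $t^{a-1}$ is decreasing. So at least half of the mass of $n$ lies in $t\le\bar x$, and
$$1>\Psi(x)=1-|n|+\int\frac{x}{x+t}\,dn>\frac{x}{2(x+\bar x)} .$$
Now $\Theta/2\pi$ is the mean of $\Psi^{-1/2}$ under the arcsine law on $[x_1,x_2]$. Under this law the mean of $1/x$ is $1/\bar x$. The Cauchy–Schwarz inequality gives $1<\Theta/2\pi<\sqrt{2+2}=2$. ∎

## III. THE FORCED MODEL

### A. Complex excitabilities

For a general density, we replace the residue theorem by an almost analytic extension, as in the Helffer–Sjöstrand formula [19]. Given $G\in C_c^\infty(\mathbb R)$, let
$$G^\sharp(x+ix')=\vartheta(x')\sum_{n\le p+2}G^{(n)}(x)\frac{(ix')^n}{n!},$$
where the cutoff $\vartheta$ equals $1$ near $0$ and vanishes above a chosen height. Put $dm=2i\,\bar\partial G^\sharp\,dx\,dx'$ on $x'\ge0$. By Stokes' theorem,
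$$\int G\,\mathcal F\,dx=\int \mathcal F\,dm$$
whenever $\mathcal F$ is holomorphic near the closed rectangle of that height over the support of $G$. Moreover $|\bar\partial G^\sharp|\le Cx'^{\,p+2}\sum_{n\le p+3}|G^{(n)}(x)|$. Writing $\xi=x+ix'$ and $\varrho=1+|\xi|$, we obtain
$$\int\varrho^3e^{-\tau\operatorname{Im}\xi/2}\,d|m|\le \frac{C\|G\|_*}{(1+\tau)^{p+3}},\qquad \|G\|_*=\sum_{n\le p+3}\int\varrho^3|G^{(n)}|\,dx. \tag{6}$$

If $G$ is analytic near a real point, we can glue $G^\sharp$ to its holomorphic extension there with a cutoff. The two differ by $O(x'^{\,p+3})$. So the decay in (6) persists, and $m$ vanishes near that point.

From now on we compute $\langle\cdot\rangle$ with the measure $m$ associated with $g$. We denote its support by $\mathcal D$, and put
$$\|\psi\|=\int\varrho\,|\psi|\,d|m|,\qquad |\psi|_\infty=\sup_{\mathcal D}|\psi|.$$
For a function with a pole at a real point avoided by $m$, the average is the boundary value from $\operatorname{Im}w>0$.

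For $\operatorname{Im}w\ge0$ and any real input, (2) gives
$$\frac d{dt}(1-|z|^2)=2|z|^2\operatorname{Im}w-(1-|z|^2)\operatorname{Re}z. \tag{7}$$
So the flow map $\mathcal M$ over a time $t$ preserves the unit disc and is holomorphic in $w$. It also forgets the initial phase, as in [1]:
$$\operatorname{diam}\mathcal M(\{|z|\le1\})\le2e^{-t\operatorname{Im}w}. \tag{8}$$
To see this, note from (7) that the logarithmic time derivative of $|\mathcal M'|/(1-|\mathcal M|^2)$ is at most $-\operatorname{Im}w$. For $t\operatorname{Im}w>0$, the map $\mathcal M$ is therefore a dilation by a factor at most $e^{-t\operatorname{Im}w}$, composed on both sides with automorphisms of the disc. This implies (8).

### B. Forcing strategies

We perturb the stationary state in two ways.

* A *displacement of size $\varepsilon$* is an initial density $gP_{iy}+\phi$. Here $\phi$ is smooth, $\int\phi\,d\theta=0$, and $\|\phi\|_*:=\int\|\phi(\cdot,\theta)\|_*\,d\theta\le\varepsilon$. The Ott–Antonsen ansatz is not imposed.
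* A *pulse of size $\varepsilon$* adds $\varepsilon A\,j(t)$ to the velocity in (1), starting from the stationary state. The waveform $j$ is real, continuous and supported in $[0,t_0]$. The strength $A$ varies among neurons according to a fixed, compactly supported law with mean $\bar A$, independently of $w$ and $\theta(0)$.

Pulses include the homogeneous forcing and the forcing of a subpopulation considered in [5]. Both kinds of perturbation act as a decaying common input.

**Lemma 3.** *In both cases there is a solution of (3) with $z_w(0)=iy$ and*
$$u=\varepsilon\bar A j-k\operatorname{Im}(r-b),$$
*where $j=0$ for a displacement. It satisfies $|r-b|\le C\varepsilon(1+t)^{-p}$ for a displacement, and $|r-b|\le C\varepsilon^2(1+t)^{-p}$ for a pulse.*

*Proof.* Let $z_w$ solve (2) with the input $I(r(t))+\varepsilon\bar Aj(t)$, where $r$ is the true order parameter. This is (3) with the stated $u$.

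For a displacement,
$$r-b=\iint[\mathcal M(e^{i\theta})-\mathcal M(0)]\,\phi\,dw\,d\theta .$$
Apply (6) and (8) for each $\theta$.

For a pulse, let $z_{w,A}$ be the solution with $A$ in place of $\bar A$. Up to time $t_0$, it stays in a fixed compact part of the disc, by (7). Its first two derivatives with respect to $\varepsilon A$ are bounded there. By (8) and Cauchy's estimates, these derivatives are $O(e^{-t\operatorname{Im}w})$ at all times. Hence the mean over $A$ of $z_{w,A}-z_w$ is $O(\varepsilon^2e^{-t\operatorname{Im}w})$, and (6) applies. ∎

### C. Equations in a moving frame

A *frame* consists of a planar vector field $F(b)$ and a family $Z(w,b)$ with $\langle Z\rangle=b$. We require $Z$ to be $C^1$ in $b$, holomorphic in $w$ near $\mathcal D$ and its mirror image, and bounded in modulus by a constant less than $1$. The defect of the frame is
$$\mathcal E=V(w+I(b),Z)-D_bZ\,F .$$
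If $\mathcal E=0$, every orbit of $F$ gives a solution of (1).

For any function of $w$, write $\tilde Z(w)=\overline{Z(\bar w)}$. Given a solution of (3), we evaluate the frame at $b=\langle z\rangle$ and set
$$e=\dot b-F(b),\quad \zeta=\frac{z-Z}{1-\tilde Zz},\quad Q=1-Z\tilde Z,\quad \nu=w+I(b)-\frac{Z-\tilde Z}{2i}.$$
Note that $\tilde\nu=\nu$. Since $|z|\le1$, the variable $\zeta$ is bounded, and
$$z-Z=Q\zeta+O(|\zeta|^2),\qquad\langle z-Z\rangle=0. \tag{9}$$
With $J=D_bZ\,e-\mathcal E$, direct differentiation gives
$$\dot\zeta=i\nu\zeta+\frac{iu(\zeta+Z)(1+\tilde Z\zeta)-(1+\tilde Z\zeta)J+\zeta(\zeta+Z)\tilde J}{Q}. \tag{10}$$
Averaging (3) and using (9) gives, for any constant $w_0$,
$$e=iub+\langle\mathcal E\rangle+\Big\langle\Big(i(w-w_0)+b-\frac{z+Z}2\Big)(z-Z)\Big\rangle. \tag{11}$$

The advantage of these coordinates is that, when $\mathcal E=0$, every nonlinear term of (10) carries a factor $e$ or $u$. These factors will decay, although $\zeta$ itself need not decay for real $w$.

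### D. A damping estimate

A *weight* is a function $\omega(\tau)=\omega_0(1+\tau)^{-p}+\omega_1(\tau)$, where $\omega_0>0$ and $\omega_1\ge0$ is continuous and nondecreasing. It satisfies
$$\omega(\tau_0)\le(1+\tau-\tau_0)^p\,\omega(\tau)\qquad(\tau_0\le\tau). \tag{12}$$
Consider a continuous solution $\psi(\xi,\tau)$, $h(\tau)$ of
$$\partial_\tau\psi=i\mu\psi-Lh+\rho,\qquad h=\Pi\langle\ell\psi\rangle+\rho_0,\qquad \xi\in\mathcal D. \tag{13}$$
We assume that $\operatorname{Im}\mu(\xi,\tau)\ge\frac12\operatorname{Im}\xi$, that $|\ell(\xi,\tau)|\le C\varrho$, and that $L(\xi)$ and $\Pi$ are bounded real-linear maps of $\mathbb C$. Define the real $2\times2$ kernel
$$K(\tau,\tau_0)=\Pi\Big\langle\ell(\tau)\exp\Big(i\int_{\tau_0}^\tau\mu\Big)L\Big\rangle .$$
A hat will denote the Laplace transform.

**Lemma 4.** *Fix a kernel $K_0(\tau)=O((1+\tau)^{-p-2})$ with $\det(1+\hat K_0(\lambda))\ne0$ for $\operatorname{Re}\lambda\ge0$. There are $\varepsilon_0,C>0$, depending only on $K_0$ and on the bounds above and in (6), with the following property. Suppose that $\omega$ is a weight and that, on an interval starting at $0$,*
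$$|K(\tau,\tau_0)-K_0(\tau-\tau_0)|\le\varepsilon_0(1+\tau-\tau_0)^{-p-2},$$
$$|\psi(0)|\le\varrho\,\omega(0),\qquad |\rho|/\varrho+|\rho_0|\le\omega+\varepsilon_0\|\psi\|.$$
*Then, on that interval,*
$$\|\psi\|+|h|\le C\omega,\qquad|\psi|\le C\varrho\Big(\omega(0)+\int_0^\tau\omega\Big).$$

*Proof.* Let $S$ be the supremum of $(\|\psi\|+|h|)/\omega$ on a compact initial subinterval. Insert Duhamel's formula for $\psi$ into the equation for $h$. By (6) and (12),
$$|h+K_0*h|\le C(1+\varepsilon_0S)\,\omega .$$
We use the weighted Paley–Wiener theorem of Gelfand [20, Ch. 4]: if $(1+\tau)^pK_0$ is integrable and $\det(1+\hat K_0)\neq0$ on $\operatorname{Re}\lambda\ge0$, then the resolvent kernel of $K_0$ is integrable with the same weight. With (12), it gives $|h|\le C(1+\varepsilon_0S)\omega$.

Duhamel's formula then gives the same bound for $\|\psi\|$. Thus $S\le C(1+\varepsilon_0S)$, and $S\le2C$ for small $\varepsilon_0$. The pointwise bound follows from Duhamel's formula and $\operatorname{Im}\mu\ge0$. ∎

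We will mostly use the lemma in a *constrained form*. Suppose that the first equation of (13) holds, with $\langle\psi\rangle\equiv0$, $\langle L\rangle=1$ and $|\mu|\le C\varrho$. Averaging it yields the second equation, with
$$\Pi=1,\qquad \ell=1+i\mu,\qquad \rho_0=\langle\rho\rangle .$$
For a time-independent $\mu_0$ satisfying the same bounds as $\mu$, put $E(\tau)=\langle e^{i\mu_0\tau}L\rangle$. Its kernel is $K_0=E+E'$, so
$$1+\hat K_0=(1+\lambda)\hat E. \tag{14}$$
If $|\mu-\mu_0|\le\varepsilon_1\varrho^2$, then (6) and the mean value theorem give
$$|K(\tau,\tau_0)-K_0(\tau-\tau_0)|\le C\varepsilon_1(1+\tau-\tau_0)^{-p-2}. \tag{15}$$

## IV. RESULTS

When $\kappa>1$, we define the resonant content of a pulse as
$$\alpha_1=\frac{\bar A}{2i\Phi\mathcal N}\int j(t)e^{-i\Phi t}dt .$$

**Theorem 1.** *Let $g$ be admissible and $k>0$. The following hold for all sufficiently small $\varepsilon$. The constants may depend on $g$, $k$, $p$, the waveform and the law of $A$.*

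**(a)** *If $\kappa<1$, then $|r(t)-r_*|\le C\varepsilon(1+t)^{-p}$ after any displacement or pulse of size $\varepsilon$.*

**(b)** *Suppose that $\kappa>1$ and $2\Phi>v_+$. Then (1) has a family of periodic solutions with order parameters*
$$\mathcal R\big(\alpha e^{i\Omega(|\alpha|^2)t}\big),\qquad \alpha\in\mathbb C\text{ small}.$$
*Here $\mathcal R$ is a local diffeomorphism, $\mathcal R(0)=r_*$ and $\Omega(0)=\Phi$. After any displacement or pulse of size $\varepsilon$, there is $\alpha_\infty=O(\varepsilon)$ such that*
$$\big|r(t)-\mathcal R\big(\alpha_\infty e^{i\Omega(|\alpha_\infty|^2)t}\big)\big|\le C\varepsilon(1+t)^{2-p}.$$
*For a pulse, $\alpha_\infty=\varepsilon\alpha_1+O(\varepsilon^{3/2})$.*

**(c)** *Suppose that $\kappa>1$, $2\Phi<v_+$, $3\Phi\ne v_+$, and that $g$ is analytic on $(w_-,w_+)$. After a pulse of size $\varepsilon$ with $\alpha_1\ne0$, we have $|r(t)-r_*|\ge c$ at some time $t\le C\varepsilon^{-2}$, with $c$ independent of $\varepsilon$.*

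Case (c) occurs, for example, when most of the mass lies near $w_-$ and a thin tail extends far enough. Case (b) can be guaranteed by the support alone.

**Corollary.** *An admissible $g$ is in case (b) whenever*
$$(w_+-w_-)(w_++w_-+2k)\le\frac{2k^2(1+k)}{(1+2k)^2}.$$

*Proof.* Since $I_*<k$, inequality (4) gives $v_+^2-v_-^2<kvy<v^2/2$ throughout the support. The first inequality implies $\kappa>1$. At $w_-$ they give $v_+^2<\frac32v_-^2<4\Phi^2$. ∎

The resonance curves of [5] use $k=1.5$ and a Lorentzian with center $1.1$ and half-width $0.05$. For that coupling, the corollary covers every admissible density supported in $[1.05,1.15]$.

The second theorem removes the restriction to small amplitudes.

**Theorem 2.** *Let $w_0>1$ and $k>0$. Let $g(w)=\Delta^{-1}G((w-w_0)/\Delta)$, where $G$ is a Schwartz probability density that is positive exactly on an interval, possibly unbounded. Let $b_0$ be any point of the open unit disc other than the equilibrium of $F_0$, and fix $\delta_0,C_0>0$.*

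*Suppose that the initial density equals $gP_{z_w(0)}$ for $|w-w_0|<\delta_0$, where $z_w(0)$ is holomorphic in that complex disc and satisfies there*
$$|z_w(0)-b_0|\le C_0(\Delta+|w-w_0|).$$
*The remaining neurons may have arbitrary phases. One may also add a smooth, compactly supported $\phi$ with $\int\phi\,d\theta=0$ and $\|\phi\|_*\le\Delta^2$.*

*Then there is $\delta>0$, independent of $\Delta$, for which the following hold when $\Delta$ is small. Let $q$ be the fraction of neurons with $|w-w_0|>\delta$.*

**(a)** *For $0\le t<c/q$, the solution of (1) satisfies*
$$|H(r(t))-H(b_0)|\le C(\Delta+qt).$$
*It keeps rotating, in the sense that $r=b+O(\Delta^2)$ with $\dot b=F_0(b)+O(\Delta)$.*

**(b)** *If $G$ has compact support, then $q=0$ and (a) holds for all time. There is a periodic solution of (1), with nonconstant order parameter $r_\infty(t)$, such that $|r(t)-r_\infty(t)|\le C(1+\Delta t)^{2-p}$.*

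Uniformly distributed initial phases satisfy the hypothesis, with $b_0=0$. So does the state obtained from them by a fixed common pulse of any strength, by Gronwall's inequality, unless the pulse takes the identical population exactly to its equilibrium. For a standard Gaussian $G$ we have $q\le2e^{-\delta^2/2\Delta^2}$. The amplitude then changes by only $O(\Delta)$ during a time $e^{c/\Delta^2}$.

In the proof of Theorem 1 we take $\xi=w$ and $\tau=t$. We choose the height of $\mathcal D$ so small that the frames below are holomorphic where required and $\operatorname{Im}v\ge\frac34\operatorname{Im}w$.

### 1. Below the threshold

Apply (10) with the constant $Z=iy$ and $J=0$, replacing $I(b)$ by $I_*$ and $u$ by $h=I(b)-I_*+u$. Put $\psi=(1-y^2)\zeta$. As long as $|\psi|_\infty\le\varepsilon_1$,
$$\dot\psi=iv\psi-yh+O(\varepsilon_1|h|),\qquad h=-k\operatorname{Im}\langle\psi\rangle+u+O(\varepsilon_1\|\psi\|).$$
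This is (13) with $L=y\operatorname{Re}$, $\Pi=-k\operatorname{Im}$ and $\ell=1$. The kernel is $K_0=-k\langle y\sin vt\rangle\operatorname{Re}$, so $\det(1+\hat K_0)=D$.

Lemmas 1, 3 and 4, with $\omega=C\varepsilon(1+t)^{-p}$ and a small fixed $\varepsilon_1$, give $|\psi|_\infty\le C\varepsilon$ and $\|\psi\|\le C\omega$. By continuity, the assumption $|\psi|_\infty\le\varepsilon_1$ never fails. This proves Theorem 1(a). ∎

### 2. Above the threshold: a common estimate

For $\kappa>1$ and $u=0$, the linear part of (5) has the solutions
$$U=\alpha+\bar\alpha,\qquad d=d_+\alpha+d_-\bar\alpha,\qquad\dot\alpha=i\Phi\alpha,\qquad d_\pm=-\frac y{v\mp\Phi}.$$
We will construct frames that are smooth in $\alpha$ and have the form
$$Z=i(y+d_+\alpha+d_-\bar\alpha)+O(|\alpha|^2). \tag{16}$$
The linear term equals $\frac{2\beta}{k}\big(\frac\Phi v\operatorname{Im}\alpha-i\operatorname{Re}\alpha\big)$. Hence $b=\mathcal R(\alpha):=\langle Z\rangle$ is a local diffeomorphism, and at $\alpha=0$ the derivative $D_bZ$ is
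$$Lh=\frac{\beta/v}{\langle\beta/v\rangle}\operatorname{Re}h+i\beta\operatorname{Im}h .$$

**Lemma 5.** *Take a frame of the form (16) and the solution of Lemma 3, and put $\alpha=\mathcal R^{-1}(b)$. Let $\omega$ be a weight with $|u|+|\mathcal E|_\infty+|\tilde{\mathcal E}|_\infty\le\omega$. There is $\varepsilon_1>0$ such that, as long as $|\alpha|+|\zeta|_\infty\le\varepsilon_1$,*
$$|e|+\|\zeta\|\le C\omega,\qquad|\zeta|_\infty\le C\Big(\omega(0)+\int_0^t\omega\Big). \tag{17}$$
*For a pulse, suppose also that $|\alpha|+|\zeta|_\infty=O(\varepsilon)$ up to $t_1=\varepsilon^{-1/2}$, and that $\omega(t_1)=O(\varepsilon^2)$. Then*
$$\alpha(t_1)=\varepsilon\alpha_1e^{i\Phi t_1}+O(\varepsilon^{3/2}). \tag{18}$$

*Proof.* Put $\chi=(1-y^2)\zeta$ and $\psi=\chi-L\langle\chi\rangle$, so that $\langle\psi\rangle=0$ and $\psi(0)=0$. By (9), $|\langle\chi\rangle|\le C\varepsilon_1\|\chi\|$. Thus $\zeta$, $\chi$ and $\psi$ are comparable in both norms.

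By (11), $|e|\le C(\omega+\|\psi\|)$. By (10), $\dot\chi=i\nu\chi-Le+O(\omega+\varepsilon_1|e|)$. Therefore
$$\dot\psi=i\nu\psi-Lh+O(\omega+\varepsilon_1\|\psi\|),\qquad h=e+\tfrac d{dt}\langle\chi\rangle .$$
The function $\nu-v$ is $O(\varepsilon_1)$ in $C^1$ and commutes with conjugation. Hence $\operatorname{Im}\nu\ge\frac12\operatorname{Im}w$, and (15) applies with $\mu_0=v$. Finally,
$$\det\hat E=\det\Big\langle\frac1{\lambda^2+v^2}\begin{pmatrix}\lambda&-v\\ v&\lambda\end{pmatrix}L\Big\rangle=\Big\langle\frac\beta{\lambda^2+v^2}\Big\rangle .$$
This has no zeros in $\operatorname{Re}\lambda\ge0$, by (S) in the variable $v^2$. The constrained form of Lemma 4 gives (17).

For (18), define
$$\mathcal P=\operatorname{Re}\Big\langle\frac d{v^2-\Phi^2}\Big\rangle+\frac i\Phi\operatorname{Im}\Big\langle\frac{vd}{v^2-\Phi^2}\Big\rangle .$$
Up to time $t_1$ we have $|d|_\infty=O(\varepsilon)$. Equation (5), Lemma 3 and $\langle\beta\rangle=1$ give
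$$\dot{\mathcal P}=i\Phi\mathcal P+\frac{i\varepsilon\bar Aj}{k\Phi}+O(\varepsilon^2),\qquad \mathcal P(0)=0.$$
By (16), $\mathcal P=-2\mathcal N\alpha/k+O(\varepsilon^2+\|\zeta\|)$. Integrating up to $t_1$ proves (18). ∎

### 3. Second harmonic above the band

We first construct the periodic solutions. Let $U(s)$ be a small, continuous, real, $2\pi$-periodic function, and let $\Omega$ be near $\Phi$. Since $1<v/\Phi<2$ on the support, the multiplier $e^{2\pi iv/\Phi}$ differs from $1$. So
$$\Omega\,\partial_sz=V(w+I_*+U,z)$$
has a unique $2\pi$-periodic solution near $iy$. It is analytic in $(U,\Omega)$ and holomorphic for $w$ near the support. Self-consistency reads
$$\mathcal G(U,\Omega):=U+k\operatorname{Im}\langle z-iy\rangle=0 .$$

The operator $D_U\mathcal G(0,\Omega)$ is the identity plus a compact operator, and it multiplies $e^{ins}$ by $D(in\Omega)$. By Lemma 1, at $\Omega=\Phi$ it is invertible on functions without first harmonic. Write $U=\alpha e^{is}+\bar\alpha e^{-is}+U^\perp$. The implicit function theorem solves all the other harmonics of $\mathcal G=0$ for an analytic $U^\perp(\alpha,\Omega)=O(|\alpha|^2)$.

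The map $\mathcal G$ commutes with translations of $s$. By reversibility, it also commutes with $s\mapsto-s$. Its remaining first harmonic is therefore
$$\alpha\,R(|\alpha|^2,\Omega),$$
where $R$ is analytic and *real*, and $R(0,\Omega)=D(i\Omega)$. The zero at $\Phi$ is simple, so $R=0$ determines $\Omega(|\alpha|^2)$. The value of $z$ at $s=0$ defines a frame of the form (16), with $\mathcal E=0$ and flow $\dot\alpha=i\Omega(|\alpha|^2)\alpha$.

Now apply Lemma 5 with $\omega=C\varepsilon(1+t)^{-p}$. The perturbed solution obeys
$$\dot\alpha=i\Omega(|\alpha|^2)\alpha+O\big(\varepsilon(1+t)^{-p}\big).$$
Hence $|\alpha|+|\zeta|_\infty\le C\varepsilon$, and the estimates hold for all time.

Integrating once, $|\alpha|$ converges with error $O(\varepsilon(1+t)^{1-p})$. Let $\Omega_\infty$ be the frequency at the limiting amplitude. Integrating again, $\alpha e^{-i\Omega_\infty t}$ converges to some $\alpha_\infty$, with error $O(\varepsilon(1+t)^{2-p})$. Lemma 3 transfers this from $b$ to $r$. Since $\Omega_\infty=\Phi+O(\varepsilon^2)$, equation (18) gives the value of $\alpha_\infty$ for a pulse. This proves Theorem 1(b). ∎

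The same construction describes the small $2\pi/\Omega$-periodic solutions of (3) under a sustained input $u=A_0\cos\Omega t$. They satisfy exactly $\alpha R(|\alpha|^2,\Omega)=A_0/2$. At $\Omega=\Phi$ this forces $|\alpha|\ge c|A_0|^{1/3}$, so the resonance has no finite linear gain.

### 4. Second harmonic inside the band

We now choose $m$ to vanish near the points of $(w_-,w_+)$ where $v=2\Phi$ or $v=3\Phi$.

*An approximate frame.* We seek cubic polynomials $d$ and $U=-k\operatorname{Re}\langle d\rangle$ in $\alpha,\bar\alpha$, with the linear terms above, that solve (5) up to $O(|\alpha|^4)$ along
$$\dot\alpha=i\Phi\alpha+\Lambda|\alpha|^2\alpha. \tag{19}$$
For the monomial $\alpha^{n+l}\bar\alpha^l$, finding the coefficient of $d$ requires division by $v-n\Phi$, which is nonzero on $\mathcal D$. Finding the coefficient of $U$ then requires division by $D(in\Phi)$, which is nonzero for $n\ne\pm1$. For $|\alpha|^2\alpha$ we set the coefficient of $U$ to zero and solve for $\Lambda$ instead.

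The coefficients of $|\alpha|^2$ are real for real $w$. Let $U_2$ be the coefficient of $\alpha^2$ in $U$. The coefficients of $\alpha^2$ and $\bar\alpha^2$ in $d$ are
$$d_{++}=-\frac{y(U_2+n_+)}{v-2\Phi},\qquad d_{--}=-\frac{y(\bar U_2+n_-)}{v+2\Phi},\qquad n_\pm=-\frac1{v\mp\Phi}-\frac y{2(v\mp\Phi)^2}.$$
Using $\langle\beta\rangle=1$, the condition $U_2=-\frac k2(\langle d_{++}\rangle+\overline{\langle d_{--}\rangle})$ becomes
$$\Big\langle\beta\,\frac{3\Phi^2U_2-S}{v^2-4\Phi^2}\Big\rangle=0,\qquad S=v+\frac{2\Phi^2}v+\frac{y(v^2+5\Phi^2)}{2(v^2-\Phi^2)}. \tag{20}$$

Let a superscript $\circ$ denote the value at $v=2\Phi$. Put
$$T=\Big\langle\frac\beta{v^2-4\Phi^2}\Big\rangle,\qquad [S]=\Big\langle\beta\,\frac{S-S^\circ}{v^2-4\Phi^2}\Big\rangle,\qquad\Xi=U_2+n_+^\circ,$$
and define the bracket of other functions in the same way. The Plemelj formula gives $\operatorname{Im}T<0$, while the bracket of a real function is real. Since $S^\circ=-3\Phi^2n_+^\circ$, equation (20) says
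$$3\Phi^2\,\Xi\,T=[S]. \tag{21}$$

The coefficients of $|\alpha|^2\alpha$ and $|\alpha|^2\bar\alpha$ in $d$ are
$$-\frac{N_++i\Lambda d_+}{v-\Phi}\qquad\text{and}\qquad-\frac{N_-+i\bar\Lambda d_-}{v+\Phi},$$
where, up to real terms without poles,
$$N_+=U_2d_-+(1-d_-)d_{++},\qquad N_-=\bar U_2d_++(1-d_+)d_{--}.$$
The average of the first coefficient and the conjugate average of the second must sum to zero. Modulo real numbers, this gives
$$4i\Phi\mathcal N\Lambda\equiv-\Big\langle\frac\beta v\Big(2U_2+(U_2+n_+)\frac{W+\Phi}{v-2\Phi}+(U_2+n_-)\frac{W-\Phi}{v+2\Phi}\Big)\Big\rangle=-\Big\langle\beta\,\frac{2BU_2+B_1}{v^2-4\Phi^2}\Big\rangle .$$
Here $B=v+W-2\Phi^2/v$, and $B_1$ is real with $B_1^\circ=2B^\circ n_+^\circ$. The last average equals
$$2B^\circ\,\Xi\,T+2[B]U_2+[B_1].$$
Its first term is real, by (21). Also $\operatorname{Im}U_2=\operatorname{Im}\Xi$. Taking imaginary parts and using (21) once more,
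$$\operatorname{Re}\Lambda=\frac{[B]\,[S]\,\operatorname{Im}T}{6\Phi^3\mathcal N|T|^2}. \tag{22}$$

*The sign of the coefficient.* Since $B$ increases with $w$, we have $[B]>0$. For $S$, a direct computation gives
$$\frac{S-S^\circ}{v^2-4\Phi^2}=\frac{v-\Phi}{v(v+2\Phi)}-\frac y{v^2-\Phi^2}+\frac32\,\frac{y-y^\circ}{v^2-4\Phi^2}.$$
The last term is negative, because $y$ decreases. Hence
$$k[S]<k^2\Big\langle\frac y{(v+\Phi)(v+2\Phi)}\Big\rangle-\Big\langle\frac{\beta^2}v\Big\rangle .$$
By (4) and $(v+\Phi)(v+2\Phi)>3v\Phi$, the first term is less than $1/(6\Phi)$. Again by (4),
$$\langle\beta\Phi^2/v^2\rangle=1-k\langle y/v\rangle>\tfrac12 .$$
The Cauchy–Schwarz inequality and $v>\Phi$ then give
$$\tfrac14<\langle\beta^2/v\rangle\,\langle\Phi^4/v^3\rangle<\Phi\,\langle\beta^2/v\rangle .$$
Thus $k[S]<\frac1{6\Phi}-\frac1{4\Phi}<0$. By (22), $\operatorname{Re}\Lambda>0$ for every density in case (c).

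*Growth of the solution.* We have built a frame of the form (16), with flow (19) and defect $O(|\alpha|^4)$. Apply Lemma 5 with
$$\omega(t)=C\Big(\varepsilon(1+t)^{-p}+\max_{[0,t]}|\alpha|^4\Big).$$
The solution obeys (19) with an error $O(\omega)$. A continuity argument gives $|\alpha|+|\zeta|_\infty=O(\varepsilon)$ up to $t_1=\varepsilon^{-1/2}$. Then (18) gives $|\alpha(t_1)|\ge c\varepsilon$.

For $t\ge t_1$ we have $\varepsilon(1+t)^{-p}\le\varepsilon^4$. So $\omega\le C|\alpha|^4$ for as long as $|\alpha|$ has been nondecreasing since $t_1$. For a small fixed $a_1$, it follows that
$$\tfrac12\operatorname{Re}\Lambda\,|\alpha|^3\le\frac{d|\alpha|}{dt}\le2\operatorname{Re}\Lambda\,|\alpha|^3\qquad\text{while }|\alpha|\le a_1,$$
which in turn preserves the monotonicity.

During this time $\int\omega\le C(\varepsilon+a_1^2)$. By (17), the smallness assumption of Lemma 5 remains valid if $a_1$ is small enough. Hence $|\alpha|$ reaches $a_1$ at a time comparable to $\varepsilon^{-2}$. With Lemma 3, this proves Theorem 1(c). ∎

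### 5. Large amplitudes

We now prove Theorem 2.

*Removing the tails.* Multiply $g$ by a smooth cutoff that equals $1$ for $|w-w_0|\le\delta$ and vanishes for $|w-w_0|\ge2\delta$, and normalize. In this subsection, averages refer to the resulting density.

In the variable $\xi=(w-w_0)/\Delta$, this density converges to $G$ in Schwartz space, and $q=O(\Delta^n)$ for every $n$. We construct $m$ in that variable, with height $1$. Then (6) holds uniformly in $\Delta$.

Let $z_w$ evolve from $z_w(0)$ under the true input $I(r)$. The removed neurons change the order parameter by at most $2q$, and $\phi$ is treated as in Lemma 3. Thus (3) holds with
$$|u|+|r-b|\le C\big(q+\Delta^2(1+\Delta t)^{-p}\big). \tag{23}$$

*A frame of periodic solutions.* Parametrize the orbit of $F_0$ through $b_0$ as $z_0(s)$, with period $2\pi$ and $\operatorname{Re}z_0(0)=0$. Let $\Omega_0$ be its frequency. Its input $I_0(s)$ is even. By Lemma 2, the equation
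$$\Omega\,\partial_sz=V(w+\mathcal I(s),z)$$
has a unique $2\pi$-periodic solution near $z_0$. This solution depends analytically on $(w,\mathcal I,\Omega)$ in a fixed neighborhood of $(w_0,I_0,\Omega_0)$. For even $\mathcal I$ and real $w$, uniqueness and reversibility give $z(-s)=-\bar z(s)$. Therefore
$$(\mathcal I,\Omega)\longmapsto\big(\mathcal I-k+k\operatorname{Im}\langle z\rangle,\ \mathcal I(0)\big) \tag{24}$$
maps pairs of an even continuous periodic function and a real number to pairs of the same kind.

At $\Delta=0$, the derivative of (24) is the identity plus a compact operator. It is also injective. Indeed, an element of its kernel gives a periodic variation $z_1$ and a number $\Omega_1$ with
$$\Omega_0\,\partial_sz_1+\Omega_1\,\partial_sz_0=DF_0(z_0)z_1,\qquad z_1(0)=0.$$
Then $z_1=-(\Omega_1/\Omega_0)\,s\,\partial_sz_0$, which is periodic only if $\Omega_1=0$. So $z_1=0$, and the variation of $\mathcal I$ vanishes too.

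For small $\Delta$, the map (24) and its derivatives change by $O(\Delta)$. We can therefore make it equal to $(0,\sigma)$, for all $\sigma$ in a fixed interval around $I_0(0)$. The resulting map $(\sigma,s)\mapsto b=\langle z\rangle$ is $O(\Delta)$-close in $C^1$ to a parametrization of an annulus of orbits of $F_0$. So it is an embedding. We obtain a frame on an annulus around $b_0$, with bounds uniform in $\Delta$, such that
$$\mathcal E=0,\qquad |Z-b|\le C\Delta\varrho,\qquad F=F_0+O(\Delta).$$
Its flow is $\dot\sigma=0$, $\dot s=\Omega(\sigma)$.

*The slow time.* At $w=w_0$, define
$$\gamma(b)=\frac{2\operatorname{Im}(\bar Z\,\partial_wZ)}{1-|Z|^2},\qquad\nu_1(b)=\frac{1+|Z|^2}{1-|Z|^2}.$$
Differentiating (2) in $w$ shows that, along $F$,
$$\frac d{dt}\,\frac{\bar Z\,\partial_wZ}{1-|Z|^2}=\frac{\partial_wZ}2+\frac{i|Z|^2}{1-|Z|^2}.$$
Since $\partial_w\nu=1-\operatorname{Im}\partial_wZ$, it follows that $\partial_w\nu+D\gamma\,F=\nu_1$ at $w_0$. Set
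$$\chi=\zeta\exp\Big(i(w-w_0)\gamma(b)-i\int_0^t\nu(w_0,b)\,dt\Big),\qquad d\tau=\Delta\,\nu_1(b)\,dt .$$
Then $|\chi|$ is comparable to $|\zeta|$, and $\tau$ to $\Delta t$. Equation (10) becomes
$$\partial_\tau\chi=i\mu\chi+h_0(\tau)+O\Big(\frac{|u|+|e|}\Delta\,(\Delta\varrho+|\chi|)\Big), \tag{25}$$
where $h_0$ is independent of $\xi$, and
$$\mu=\frac{\nu(w,b)-\nu(w_0,b)+(w-w_0)D\gamma\,F}{\Delta\nu_1}=\xi+O(\Delta|\xi|^2).$$
The function $\mu$ is real for real $\xi$, and $\partial_\xi\mu=1+O(\delta+\Delta)$. We fix $\delta$ so small that $\operatorname{Im}\mu\ge\frac12\operatorname{Im}\xi$.

*Closing the estimates.* Initially $|\chi|\le C\Delta\varrho$. Suppose that, up to some time, $b$ remains in the annulus and $|\chi|\le M\Delta\varrho$. The constant $M\ge1$ will be chosen below, and $\Delta$ is small compared with $M^{-2}$. By (9) and (11),
$$|\langle\chi\rangle|+|e-iub|\le CM\Delta\|\chi\|. \tag{26}$$
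Put $\psi=\chi-\langle\chi\rangle$. By (26), $\chi$ and $\psi$ are comparable in the norms $\|\cdot\|$ and $|\cdot/\varrho|_\infty$. By (25) and (26),
$$\partial_\tau\psi=i\mu\psi-h+\rho,\qquad\langle\psi\rangle=0,\qquad|\rho|\le C\varrho\,\big(M|u|+M^2\Delta\|\psi\|\big),$$
with $h$ independent of $\xi$.

We apply the constrained form of Lemma 4 with $L=1$, using the fixed reference function $E(\tau)=\int G(\xi)e^{i\xi\tau}d\xi$. As a real matrix it satisfies, by (S),
$$\det\hat E=\int\frac{G\,d\xi}{\lambda-i\xi}\int\frac{G\,d\xi}{\lambda+i\xi}\ne0\qquad(\operatorname{Re}\lambda\ge0).$$
The required closeness of the kernels follows from (15) and the convergence of the truncated density to $G$. By (23), we may take
$$\omega=C\big(\Delta(1+\tau)^{-p}+Mq\big),$$
with $C$ independent of $M$. The lemma gives
$$|\chi|\le C\varrho\,(\Delta+Mq+Mq\Delta t)\le C_1\Delta\varrho,$$
provided that $Mq\le\Delta$ and $Mqt\le1$. The constant $C_1$ is independent of $M$. Choosing $M>2C_1$ thus improves the assumed bound on $\chi$.

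With $M$ now fixed, (26) and $\|\chi\|\le C\omega$ give
$$|e|\le C\big(\Delta^2(1+\Delta t)^{-p}+q\big).$$
In the coordinates of the annulus, $\dot\sigma=O(|e|)$ and $\dot s=\Omega(\sigma)+O(|e|)$. Hence
$$|\sigma(t)-\sigma(0)|\le C(\Delta+qt).$$
So $b$ stays in the annulus for $t<c/q$, and the continuity argument closes. Up to $O(\Delta)$, the quantity $H(b)$ is a smooth function of $\sigma$, and $b(0)=b_0+O(\Delta)$. Together with (23), this proves part (a).

If $q=0$, then $\sigma$ converges to some $\sigma_\infty$, with error $O(\Delta(1+\Delta t)^{1-p})$. It follows that $s-\Omega(\sigma_\infty)t$ converges, with error $O((1+\Delta t)^{2-p})$. This proves part (b). ∎

## V. CONCLUSIONS

For the populations considered here, differences between neurons are not enough to damp the collective oscillation. When $\kappa>1$, recurrent excitation moves the collective frequency below that of every neuron. If its harmonics also miss the band, dephasing erases everything in the order parameter except an amplitude and a phase, and the population keeps these indefinitely. No tuning of $g$ or $k$ is needed within this regime. If the second harmonic falls inside the band, under the assumptions of Theorem 1(c), the neurons at that frequency amplify the oscillation. The planar Lorentzian model shows neither behavior.

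The results concern infinitely many noiseless neurons with instantaneous coupling, and the construction of the periodic states relies on reversibility. We have not treated the equalities $\kappa=1$, $v_+=2\Phi$ and $v_+=3\Phi$, nor determined the state reached after the instability saturates.
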